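# Brownian Heads After Same-Sample Selection: Localized Threshold Traces and the Cost in Excess Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

A representation is often chosen on the sample that is also used to fit its prediction head. We ask how much excess risk is missed when the head is then analyzed as though the representation had been fixed. We consider squared loss, additive or Lévy–Brownian heads of width $m$, and representation families whose threshold traces have VC dimension $V$. The usual spectral bound for a fixed kernel remains valid after any selection rule, up to a universal factor and an additive term of order

$$\Delta=\min\big\{(V\sqrt m/n)^{2/3},\ (V/n)^{1/2}\big\}.$$

No logarithms occur. The term is necessary for the additive head at every width once $V\ge2\log_2m$, and for the Lévy–Brownian head at bounded width. The resulting worst-case minimax rates are $\Delta$ and $n^{-(m+1)/(2m+1)}+(V/n)^{2/3}$, respectively. The proof rests on a dimension-free bound for the trace cost near a reference representation.

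## 1 Introduction and Related Work

Consider predictors $g\circ z$, where $z\colon\mathcal X\to\mathbb R^m$ is a representation and the head $g$ lies in the unit ball of a Brownian reproducing kernel Hilbert space (RKHS). Mohammadigohari and Mücke (2026) study the effect of choosing $z$ from a family $\mathcal Z$ on the training sample. They reduce the Rademacher complexity to that of the *threshold traces*, the subsets of the sample obtained by thresholding a coordinate or a projection of some $z\in\mathcal Z$. If these traces have VC dimension $V$, the worst-case complexity rises from $n^{-1/2}$ to $\sqrt{V/n}$.

This does not determine what selection costs in prediction. Under squared loss, a fixed representation already gives rates faster than $n^{-1/2}$, governed by the spectrum of its kernel. One can compute that spectrum for the selected representation and report the corresponding bound. Our question is:

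> By how much can this after-the-fact bound be wrong?

We show that the correction is additive and of order at most

$$\Delta:=m_*^{1/3}\Big(\frac Vn\Big)^{2/3},\qquad m_*:=\min\Big\{m,\sqrt{n/V}\Big\}.\tag{1}$$

For the additive head this order is exact. It lies between the parametric cost $V/n$ and the global complexity $\sqrt{V/n}$. It also depends on the width, although the worst-case Rademacher complexity does not.

**Contributions.**

- We show that moving a representation by at most $r$ contributes Rademacher complexity $O(\sqrt{Vr/n})$, uniformly over heads and in every dimension. This addresses the localization problem raised by Mohammadigohari and Mücke and removes the factor $m^{1/4}$ from their ReLU-family bound; see Theorem 3.1.
- We bound the excess risk after an arbitrary selection rule by the fixed-representation bound plus $\Delta$. A penalized rule competes with the best member of the family at the same cost; see Theorem 3.3.
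- We construct families on which $\Delta$ is necessary, both in the after-the-fact bound and for arbitrary estimators. This yields minimax rates for both heads; see Theorem 3.4 and Corollary 3.5.

**Related work.**

**Brownian heads.** The reduction to threshold traces is due to Mohammadigohari and Mücke (2026), whose matching bounds concern empirical capacity. Follain and Bach (2025) analyze Brownian kernels on learned linear projections. Recursive models are treated by Mohammadigohari et al. (2026) and Mohammadigohari (2026). These works bound global Gaussian or Rademacher complexities. For the families considered here, that approach gives excess risk of order $\sqrt{V/n}$ at best.

**Learned kernels.** Srebro and Ben-David (2006) showed that learning a kernel can have an additive cost in margin bounds; see also Ying and Campbell (2010). Their pseudodimension bounds do not apply here: the increasing maps $\mathbb R\to[0,1]$ have $V=1$ and infinite kernel pseudodimension. Our fixed-kernel baseline comes from Bartlett, Bousquet and Mendelson (2005). Cortes, Kloft and Mohri (2013) proposed using spectral tails to select a kernel.

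**Classes with VC level sets.** Giné and Koltchinskii (2006) and Baraud (2016) localize scalar VC-major classes. For $m=1$, our covering estimate also follows from the entropy bounds of Rudelson and Vershynin (2006). Treating heads as elements of a VC convex hull (van der Vaart and Wellner, 1996, §2.6) gives the rate $n^{-(V+1)/(2V+1)}$ for fixed $V$ and $m$, whose exponent deteriorates to $1/2$ as $V$ grows. Our split into a coarse net and a small remainder is in the spirit of Makovoz (1996). We use the offset form of localization of Liang, Rakhlin and Sridharan (2015).

**Notation.** Throughout, $1\le V\le n$ are integers. Constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ are universal unless subscripted. For $S=(x_i)_{i\le n}$, put $\langle f,h\rangle_S=n^{-1}\sum_if(x_i)h(x_i)$, with norm $\|\cdot\|_S$, and identify functions on $S$ with vectors. We write $z_i=z(x_i)$ and $\|\cdot\|_P$ for the $L^2(P)$ norm. The vector $\gamma\in\mathbb R^n$ is standard Gaussian. Representation families are taken countable to avoid measurability questions.

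## 2 Threshold Geometry and the Fixed-Representation Rate

For $q\in\{1,2\}$, let $\mathcal H_q$ be the RKHS on $\mathbb R^m$ with kernel

$$K_q(u,v)=\tfrac12\big(\|u\|_q+\|v\|_q-\|u-v\|_q\big).$$

The cases $q=1$ and $q=2$ give the additive and Lévy–Brownian heads. The feature map satisfies $\Phi_q(0)=0$ and $\|\Phi_q(u)-\Phi_q(v)\|^2=\|u-v\|_q$. Set

$$\mathcal F_z=\{g\circ z:\|g\|_{\mathcal H_q}\le1\},\qquad \mathcal F_{\mathcal Z}=\bigcup_{z\in\mathcal Z}\mathcal F_z.$$

We call $\mathcal Z$ **admissible** under the following conditions.

- For $q=1$: every $z\in\mathcal Z$ is nonnegative with $\sum_j\sup_xz_j(x)\le1$, and the sets $\{z_j\ge t\}$, for $z\in\mathcal Z$, $j\le m$, $t>0$, have VC dimension at most $V$.
- For $q=2$: every $z\in\mathcal Z$ has $\sup_x\|z(x)\|_2\le1$, and the sets $\{\langle w,z\rangle\ge t\}$, for $z\in\mathcal Z$, $w\in\mathbb R^m$, $t>0$, have VC dimension at most $V$.

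These are the trace systems of Mohammadigohari and Mücke. For $q=2$ we bound only the radius, which is weaker than bounding their Gaussian envelope. In both cases $|f|\le1$ on $\mathcal F_{\mathcal Z}$.

**A common threshold representation.** For $q=2$, let $w=\sqrt{\pi/2}\,G$ with $G\sim\mathcal N(0,I_m)$. For $q=1$, choose a positive probability vector $p$ and let $w=e_j/p_j$ with probability $p_j$. In both cases $\mathbb E|\langle w,u\rangle|=\|u\|_q$. Let $\nu$ be the product of the law of $w$ and Lebesgue measure on $\mathbb R$. For $\omega=(w,t)$, define

$$\phi_\omega(u)=\mathbf 1\{\operatorname{sgn}(t)\langle w,u\rangle\ge|t|\}.$$

Integrating first in $t$ gives $K_q(u,v)=\int\phi_\omega(u)\phi_\omega(v)\,d\nu$. The unit ball of $\mathcal H_q$ therefore consists of the functions

$$g(u)=\int a(\omega)\phi_\omega(u)\,d\nu,\qquad \|a\|_{L^2(\nu)}\le1.\tag{2}$$

We measure distances between representations by

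$$|u|^2=\mathbb E\langle w,u\rangle^2,\qquad d_S(z,z')^2=\frac1n\sum_i|z_i-z_i'|^2.$$

Always $\|u\|_q\le|u|$. For $q=2$, $|u|=\sqrt{\pi/2}\,\|u\|_2$.

**The regression model.** We observe $Y_i=f^*(X_i)+\gamma_i$, where the $X_i$ are i.i.d. with law $P$ and independent of $\gamma$, and $|f^*|\le1$. By homogeneity, this normalization covers head radius $B$, representation envelope $A$ and noise variance $B^2A$, with all risks multiplied by $B^2A$.

Let $Q$ be either $P$ or the empirical measure, denoted $S$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma_Q(z)=\mathbb E_Q[\Phi_q(z)\otimes\Phi_q(z)]$. Their tail sums satisfy

$$\tau_k(Q,z):=\sum_{j>k}\lambda_j=\min_{\operatorname{rank}\Pi\le k}\mathbb E_Q\|(I-\Pi)\Phi_q(z)\|^2,\tag{3}$$

where $\Pi$ ranges over orthogonal projections. Define

$$R_Q(z)=\min_{k\ge0}\Big\{\frac kn+\sqrt{\frac{\tau_k(Q,z)}n}\Big\},\qquad \mathcal A(z)=\inf_{f\in\mathcal F_z}\|f-f^*\|_P^2.$$

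For a representation fixed in advance, $\mathcal A(z)+R_P(z)$ is the standard localized bound for a least-squares head. The quantity $R_S(z)$ can be computed from the Gram matrix.

**Proposition 2.1 (Fixed-representation rates).** *For every member $z$ of an admissible family and every $Q$, we have $R_Q(z)\le n^{-1/2}$. Moreover,*

$$R_Q(z)\lesssim(\sqrt m/n)^{2/3}\quad(q=1),\qquad R_Q(z)\lesssim n^{-(m+1)/(2m+1)}\quad(q=2).$$

These are the familiar additive and Sobolev rates. Appendix A.2 gives a short proof with universal constants.

## 3 Excess Risk Under Same-Sample Selection

**Localizing the trace cost.** A small change in a representation affects a threshold only at sample points that were close to it, or that moved unusually far. Counting these points gives the basic estimate.

**Theorem 3.1 (Localized threshold control).** *Let $\mathcal Z$ be admissible, except that no bound on the size of its members is required. For every sample $S$, map $z^0\colon\mathcal X\to\mathbb R^m$ and $r>0$,*

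$$\mathbb E_\gamma\sup_{\substack{z\in\mathcal Z,\ d_S(z,z^0)\le r\\ \|g\|_{\mathcal H_q}\le1}}\langle\gamma,\ g\circ z-g\circ z^0\rangle_S\ \lesssim\ \sqrt{\frac{Vr}n}.$$

*The same holds with Rademacher signs.*

The proof is in Appendix A.3. For $q=2$ and $z^0=0$, the theorem bounds the empirical Rademacher complexity by

$$\widehat{\mathfrak R}_S(\mathcal F_{\mathcal Z})\lesssim\sqrt{\frac Vn}\ \sup_{z\in\mathcal Z}\Big(\frac1n\sum_i\|z_i\|_2^2\Big)^{1/4}.$$

Compared with Corollary 3.4 of Mohammadigohari and Mücke (2026), this removes $m^{1/4}$ and replaces the largest activation norm by its root mean square.

The mean norm, or activation mass, would not suffice. Split the sample into blocks $T$ of size $b=\lfloor\frac12\log_2n\rfloor$ and take the representations $(n/b)\mathbf 1_T$. They have mass one and $V=1$. With high probability some block has only positive signs, so the complexity is at least of order $\sqrt{\log n/n}$.

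Applying the same localization to a vector-valued head controls the size of the family itself.

**Proposition 3.2 (Covering the representations).** *For every sample and $0<r\le1$, an admissible family is a union of at most $\exp(CmV/r)$ cells, each contained in a $d_S$-ball of radius $r$. For $q=1$, the weights $p$ defining $d_S$ may depend on the cell.*

The proof is in Appendix A.4.

**From local complexity to risk.** Choosing a cell costs $mV/(rn)$. Moving within it costs $\sqrt{Vr/n}$. At $r=(m^2V/n)^{1/3}$, both equal $(V\sqrt m/n)^{2/3}$. This balance leads to the main result.

**Theorem 3.3 (Additive cost of selection).** *Let $\mathcal Z$ be admissible, let $P$ be arbitrary, and define $\Delta$ by (1).*

*(a) Let $\hat z\in\mathcal Z$ be selected by any rule using the inputs and labels, and let $\hat f$ minimize $\|Y-f\|_S^2$ over $\mathcal F_{\hat z}$. Then*

$$\mathbb E\|\hat f-f^*\|_P^2\lesssim\mathbb E\big[\mathcal A(\hat z)+R_P(\hat z)\big]+\Delta.$$

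*The same holds with $R_S(\hat z)$ in place of $R_P(\hat z)$.*

*(b) There is a universal $C_0$ such that, if $(\hat z,\hat f)$ minimizes $\|Y-f\|_S^2+C_0R_S(z)$ over $z\in\mathcal Z$ and $f\in\mathcal F_z$ to within $1/n$, then*

$$\mathbb E\|\hat f-f^*\|_P^2\lesssim\inf_{z\in\mathcal Z}\big[\mathcal A(z)+R_P(z)\big]+\Delta.$$

Part (a) requires no stability or optimality of the selection rule. Only the spectrum of the selected representation enters, and the rest of the family is summarized by $V$ and $m$. The proof is in Appendix A.5.

**Sharpness of the correction.**

**Theorem 3.4 (Matching lower bounds).**

*(a) Let $q=1$ and $V\ge2\log_2m_*$. There are an admissible family and a law $P$, with $\sup_zR_P(z)\lesssim\Delta/\sqrt V$, such that:*

- *(i) every estimator has risk $\gtrsim\Delta$ for some $f^*\in\mathcal F_{\mathcal Z}$;*
- *(ii) for $f^*=0$, some selection rule followed by a least-squares head has risk $\gtrsim\Delta$.*

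*(b) For $q=2$ and all $m,V$, the same statements hold with $(V/n)^{2/3}$ in place of $\Delta$.*

*(c) For $q=2$ and $V\ge2m_*$, there are an admissible family and a law $P$ for which every estimator has worst-case risk $\gtrsim m_*V/n$.*

In (ii), the approximation error vanishes for every representation. The uncorrected bound therefore understates the risk by a factor of order at least $\sqrt V$. The bound in (c) equals $\Delta$ when $m\ge\sqrt{n/V}$.

All constructions use finite input sets, on which one-hidden-layer ReLU networks with linear outputs realize the representations by interpolation. The proof is in Appendix A.6.

**Minimax rates.** Define

$$\mathfrak M_q=\sup_{\mathcal Z,P}\ \inf_{\hat f}\ \sup_{f^*\in\mathcal F_{\mathcal Z}}\mathbb E\|\hat f-f^*\|_P^2,$$

where the first supremum ranges over input spaces, admissible families and input laws.

**Corollary 3.5 (The two Brownian geometries).**

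$$\begin{aligned}
\mathfrak M_1&\asymp\min\{(V\sqrt m/n)^{2/3},(V/n)^{1/2}\}&&\text{if }V\ge2\log_2m_*,\\
\mathfrak M_2&\asymp_m n^{-(m+1)/(2m+1)}+(V/n)^{2/3}&&\text{if }V\ge m+1,\\
\mathfrak M_2&\asymp(V/n)^{1/2}&&\text{if }\min\{m,V/2\}\ge\sqrt{n/V}.
\end{aligned}$$

*The estimator in Theorem 3.3(b) attains these rates without knowing $P$.*

The proof is in Appendix A.7. The two heads have the same worst-case Rademacher complexity but respond differently to selection. For the additive head, selection replaces $n$ by $n/V$ in Proposition 2.1. For the Lévy–Brownian head of fixed width $m\ge2$, selection leaves the worst-case rate unchanged exactly when $V=O(n^{(m-1)/(4m+2)})$.

## 4 Limitations and Conclusion

A spectral analysis of a Brownian head survives same-sample selection once $\Delta$ is added to it. For the additive head, this correction is sharp jointly in $n$, $V$ and $m$ when $V\ge2\log_2m_*$. For the Lévy–Brownian head it is sharp at bounded width and in the wide regime of Corollary 3.5. Elsewhere our bounds on the correction can differ by a factor of up to $m_*^{1/3}$, and we have not determined the exact width dependence.

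The family must be fixed before the sample is drawn, although the selection rule is arbitrary. We treat squared loss with Gaussian noise and do not address computation. The lower bounds are worst-case over families with given $V$, and their families can have far more than $V$ parameters. A family with few parameters may have a smaller selection cost.

## References

- Ball, K. (1992). Eigenvalues of Euclidean distance matrices. *J. Approx. Theory* 68.
- Baraud, Y. (2016). Bounding the expectation of the supremum of an empirical process over a (weak) VC-major class. *Electron. J. Stat.* 10.
- Bartlett, P., Bousquet, O. and Mendelson, S. (2005). Local Rademacher complexities. *Ann. Statist.* 33.
- Cortes, C., Kloft, M. and Mohri, M. (2013). Learning kernels using local Rademacher complexity. *NeurIPS*.
- Follain, B. and Bach, F. (2025). Enhanced feature learning via regularisation: Integrating neural networks and kernel methods. *JMLR* 26.
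- Giné, E. and Koltchinskii, V. (2006). Concentration inequalities and asymptotic results for ratio type empirical processes. *Ann. Probab.* 34.
- Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A* 69.
- Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
- Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: Localization through offset Rademacher complexity. *COLT*.
- Makovoz, Y. (1996). Random approximants and neural networks. *J. Approx. Theory* 85.
- Meir, R. and Zhang, T. (2003). Generalization error bounds for Bayesian mixture algorithms. *JMLR* 4.
- Mohammadigohari, M. (2026). Variation Brownian kernel ladders. arXiv:2608.13882.
- Mohammadigohari, M., Di Fatta, G., Nicosia, G. and Pardalos, P. (2026). Brownian kernel ladders. arXiv:2606.15812.
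- Mohammadigohari, M. and Mücke, N. (2026). Brownian heads for deep ReLU representations: Activation mass and the cost of same-sample selection. arXiv:2609.21422.
- Rudelson, M. and Vershynin, R. (2006). Combinatorics of random processes and sections of convex bodies. *Ann. of Math.* 164.
- Srebro, N. and Ben-David, S. (2006). Learning bounds for support vector machines with learned kernels. *COLT*.
- Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.
- van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.
- Ying, Y. and Campbell, C. (2010). Rademacher chaos complexities for learning the kernel problem. *Neural Comput.* 22.

## Appendix A. Proofs of the Main Results

### A.1 Standard tools and a weighted VC estimate

We use Dudley's entropy bound and the following facts. For (T1) and (T2), see Ledoux and Talagrand (1991).

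**(T1) Sudakov minoration.** If a Euclidean set $D$ contains $N$ points at mutual distance at least $s$, then $s\sqrt{\log N}\lesssim\mathbb E\sup_{d\in D}\langle\gamma,d\rangle$.

**(T2) Gaussian concentration.** If $\|d\|_2\le s$ on $D$, then $\sup_D\langle\gamma,d\rangle$ exceeds its mean by more than $s\sqrt{2u}$ with probability at most $e^{-u}$.

**(T3) VC classes.** A class of subsets of a finite set $I$ with VC dimension at most $V$ has Euclidean covering number at most $(C/\rho)^{2V}$ at radius $\rho\sqrt{|I|}$, for $0<\rho\le1$ (Haussler, 1995). Its pairwise intersections have VC dimension at most $CV$. The sets $\{f\ge0\}$, for $f$ in a vector space of dimension $d$, have VC dimension at most $d$ (van der Vaart and Wellner, 1996, §2.6).

**(T4) Contraction with an offset.** For Rademacher signs $\varepsilon_i$, an $L$-Lipschitz function $\chi$ and any offset $b$,

$$\mathbb E\sup_\theta\Big[b(\theta)+\sum_i\varepsilon_i\chi(h_i(\theta))\Big]\le\mathbb E\sup_\theta\Big[b(\theta)+L\sum_i\varepsilon_ih_i(\theta)\Big]$$

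(Meir and Zhang, 2003).

Writing $\gamma_i=\varepsilon_i|\gamma_i|$ and using Jensen's inequality, one may replace $\varepsilon$ by $\sqrt{\pi/2}\,\gamma$ in such upper bounds.

**Lemma A.1.** *Let $\mathcal T$ be a class of subsets of a finite set $I$ with VC dimension at most $V$. There is a random variable $\xi\ge0$ with $\mathbb E\xi^8\le C$ such that*

$$\Big|\sum_{i\in T}\gamma_i\Big|\le\xi\sqrt V\,|T|^{3/8}|I|^{1/8}\qquad\text{for all }T\in\mathcal T.$$

*Proof.* Let $Z_k$ be the largest absolute sum over sets with $2^{-k-1}|I|<|T|\le2^{-k}|I|$, or zero if there are none. Dudley's bound and (T3) give

$$\mathbb EZ_k\lesssim\sqrt{|I|}\int_0^{2^{-k/2}}\sqrt{V\log(C/\rho)}\,d\rho\lesssim\sqrt{V(k+1)2^{-k}|I|}.$$

By (T2), the same bound holds for $\|Z_k\|_{L^8}$. For these sets, $|T|^{3/8}|I|^{1/8}\gtrsim2^{-3k/8}\sqrt{|I|}$. The smallest valid $\xi$ therefore satisfies $\|\xi\|_{L^8}\lesssim\sum_{k\ge0}\sqrt{k+1}\,2^{-k/8}<\infty$. ∎

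Write $T_\omega(z)=\{i:\phi_\omega(z_i)=1\}$. For $z\in\mathcal Z$ and $t\ne0$, this is a threshold trace, possibly empty. For an admissible family,

$$\int\big(|T_\omega(z)|/n\big)^{3/8}\,d\nu\le C.\tag{4}$$

Indeed, for $q=1$ the integrand is at most one and is supported on a set of measure at most $\sum_j\sup_xz_j(x)\le1$. For $q=2$, use Jensen's inequality in $w$ and the Gaussian tail bound $\mathbb E_w|T_{(w,t)}(z)|/n\le e^{-t^2/\pi}$.

### A.2 Proof of Proposition 2.1

Since $\tau_0=\mathbb E_Q\|z\|_q\le1$, taking $k=0$ gives $R_Q(z)\le n^{-1/2}$.

For $q=1$, round each coordinate down to a multiple of $1/k$. Because $\Phi_1(u)=\sum_j\Phi_1(u_je_j)$, the rounded features span a space of dimension at most $\sum_j\lfloor k\sup_xz_j(x)\rfloor\le k$. Their squared distance from the original features is at most $m/k$. Hence $\tau_k\le m/k$ by (3). Take $k=\lceil(mn)^{1/3}\rceil$.

For $q=2$, cover the unit ball by $k$ balls of radius $3k^{-1/m}$ and project onto the span of the features of their centers. This gives $\tau_k\le3k^{-1/m}$. Take $k=\lceil n^{m/(2m+1)}\rceil$. ∎

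### A.3 Proof of Theorem 3.1

Put $\delta_\omega(z)=(\phi_\omega(z_i)-\phi_\omega(z^0_i))_{i\le n}$. We prove a version in which the Gaussian vector may depend on the threshold.

**Lemma A.2.** *Let $(\gamma^\omega)$ be a jointly measurable family of random vectors, each with law $\mathcal N(0,I_n)$ and with arbitrary dependence across $\omega$. Under the assumptions of Theorem 3.1,*

$$\mathbb E\sup_{z\in\mathcal Z:\ d_S(z,z^0)\le r}\Big(\int\langle\gamma^\omega,\delta_\omega(z)\rangle^2\,d\nu\Big)^{1/2}\lesssim\sqrt{Vnr}.$$

*Proof.* For $\omega=(w,t)$, partition the sample according to the distance of the reference point from the threshold:

$$\begin{aligned}
I_0(\omega)&=\{i:|\langle w,z_i^0\rangle-t|\le r\},\\
I_l(\omega)&=\{i:2^{l-1}r<|\langle w,z_i^0\rangle-t|\le2^lr\},\qquad l\ge1.
\end{aligned}$$

Let $J_l(\omega,z)=I_l(\omega)\cap\operatorname{supp}\delta_\omega(z)$. We claim that, whenever $d_S(z,z^0)\le r$,

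$$\int|I_l|\,d\nu\le2^{l+1}nr,\qquad\int|J_l|\,d\nu\le2^{1-l}nr.\tag{5}$$

The first bound follows by integrating in $t$, and it implies the second for $l=0$.

For $l\ge1$, put $y_i=|\langle w,z_i-z_i^0\rangle|$. If $i\in J_l$, then $t$ lies between $\langle w,z_i\rangle$ and $\langle w,z_i^0\rangle$, and $y_i>2^{l-1}r$. The set of such $t$ has length at most

$$y_i\mathbf 1\{y_i>2^{l-1}r\}\le\frac{y_i^2}{2^{l-1}r}.$$

Since $\sum_i\mathbb E_wy_i^2\le nr^2$, this proves (5).

Now fix $\omega$ and $l$. A nonzero entry $\delta_\omega(z)_i$ equals $1-2\phi_\omega(z_i^0)$. This sign does not depend on $z$ and can be absorbed into $\gamma_i^\omega$. Each $J_l(\omega,z)$ has the form $(T\triangle T_\omega(z^0))\cap I_l(\omega)$ for a threshold trace $T$, and these sets have VC dimension at most $V$. Lemma A.1 gives $\xi_{l,\omega}$, not depending on $z$, with $\mathbb E\xi_{l,\omega}^8\le C$ and

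$$\Big|\sum_{i\in I_l}\gamma_i^\omega\delta_\omega(z)_i\Big|^2\le V\xi_{l,\omega}^2|I_l|^{1/4}|J_l|^{3/4}.$$

By Hölder's inequality and (5), the $L^2(\nu)$ norm of this partial sum is at most

$$\sqrt V\Big(\int\xi_{l,\omega}^8|I_l|\,d\nu\Big)^{1/8}(2^{1-l}nr)^{3/8}.$$

This bound no longer involves $z$. By Jensen's inequality, Tonelli's theorem and (5), its expectation is at most $C2^{-l/4}\sqrt{Vnr}$. Sum over $l$ using Minkowski's inequality. ∎

By (2) and Cauchy–Schwarz,

$$n\langle\gamma,g\circ z-g\circ z^0\rangle_S\le\Big(\int\langle\gamma,\delta_\omega(z)\rangle^2d\nu\Big)^{1/2}.$$

Lemma A.2 with $\gamma^\omega=\gamma$ proves Theorem 3.1. ∎

### A.4 Proof of Proposition 3.2

*Normalization.* For $q=1$, group the representations by the integers $k_j=1+\lfloor m\sup_xz_j(x)\rfloor$. These are positive and sum to at most $2m$, so there are at most $\binom{2m}m\le4^m$ groups. Within a group, set $p_j=k_j/\sum_{j'}k_{j'}$. All states lie in $U=\prod_j[0,k_j/m]$, and $|\langle w,u\rangle|\le2$ for $u\in U$. For $q=2$, use one group and let $U$ be the unit ball.

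Fix a group. Change coordinates linearly, preserving $\langle w,u\rangle$, so that $\mathbb Eww^\top=I_m$. Then $|\cdot|$ is the Euclidean norm, and $U$ is a convex subset of the ball of radius $2$.

*A vector-valued head that separates states.* Let $\operatorname{clip}$ denote truncation to $[-2,2]$, and define

$$\Psi(u)=\mathbb E\big[w\operatorname{clip}(\langle w,u\rangle)\big]=\int a(\omega)\phi_\omega(u)\,d\nu,\qquad a(w,t)=\operatorname{sgn}(t)\mathbf 1\{|t|\le2\}\,w.$$

Then $\int|a|^2d\nu=4m$. We claim that

$$|\Psi(u)-\Psi(v)|\ge|u-v|/16\qquad(u,v\in U).\tag{6}$$

For $q=1$, $\Psi$ is the identity on $U$. For $q=2$, the vector $w$ is now standard Gaussian. With $u_s=v+s(u-v)$,

$$\langle\Psi(u)-\Psi(v),u-v\rangle=\int_0^1\mathbb E\big[\langle w,u-v\rangle^2\,\mathbf 1\{|\langle w,u_s\rangle|\le2\}\big]\,ds.$$

The event in the indicator has probability greater than $2/3$. The event $|\langle w,u-v\rangle|\ge|u-v|/2$ has probability greater than $3/5$. Their intersection has probability greater than $1/4$, so the integral is at least $|u-v|^2/16$. This proves (6).

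*Halving the radius.* Fix $z^0$ in the group and let $\Gamma_1,\dots,\Gamma_n$ be independent standard Gaussian vectors in $\mathbb R^m$. Put $\gamma_i^\omega=\langle\Gamma_i,a(\omega)/|a(\omega)|\rangle$, using a fixed unit vector where $a=0$. Then

$$\sum_i\langle\Gamma_i,\Psi(z_i)-\Psi(z_i^0)\rangle=\int|a(\omega)|\,\langle\gamma^\omega,\delta_\omega(z)\rangle\,d\nu.$$

By Cauchy–Schwarz and Lemma A.2, the expected supremum over group members with $d_S(z,z^0)\le s$ is at most $C\sqrt{mVns}$.

If $N$ such members are $s/2$-separated, their images in $\mathbb R^{nm}$ are $s\sqrt n/32$-separated by (6). By (T1), $\log N\le CmV/s$. Each ball of radius $s$ in the group is therefore covered by $\exp(CmV/s)$ balls of radius $s/2$ centered in the group.

Start at $s=4$ and halve until the radius is at most $r$. The logarithms sum to at most $CmV/r$. This bound also absorbs the $4^m$ groups. ∎

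### A.5 Proof of Theorem 3.3

We first control the noise on a fixed sample.

**Lemma A.3.** *There is a universal $C_0$ such that, for every admissible $\mathcal Z$, sample $S$ and $f^*\in\mathbb R^n$, the variable*

$$\Omega=\sup_{z\in\mathcal Z,\ f\in\mathcal F_z}\Big[16|\langle\gamma,f-f^*\rangle_S|-\|f-f^*\|_S^2-C_0R_S(z)\Big]_+$$

*satisfies $\mathbb E_\gamma\Omega\lesssim\Delta$.*

*Proof. Step 1: cells.* We cover $\mathcal Z$ by at most $e^{Cn\Delta}$ cells. Each will have a reference map $z^0$ such that the set

$$\mathcal D=\{g\circ z-g\circ z^0:z\text{ in the cell},\ \|g\|_{\mathcal H_q}\le1\}$$

satisfies

$$\mathbb E\sup_{d\in\mathcal D}\langle\gamma,d\rangle_S\le C\Delta,\qquad R_S(z^0)\le R_S(z)+\Delta\ \text{ for all }z\text{ in the cell}.\tag{7}$$

Suppose $m\le\sqrt{n/V}$. Apply Proposition 3.2 with $r=(m^2V/n)^{1/3}\le1$, for which $mV/r=n\Delta$ and $\sqrt{Vr/n}=\Delta$. Theorem 3.1 gives the first part of (7). Also,

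$$\frac1n\sum_i\|\Phi_q(z_i)-\Phi_q(z_i^0)\|^2=\frac1n\sum_i\|z_i-z_i^0\|_q\le r.$$

By (3), $\sqrt{\tau_k(S,z^0)}\le\sqrt{\tau_k(S,z)}+\sqrt r$. Since $\sqrt{r/n}\le\Delta$, the second part follows.

Suppose instead that $m>\sqrt{n/V}$, so that $\Delta=\sqrt{V/n}$. Use one cell and $z^0=0$, for which $R_S(z^0)=0$. Lemma A.1 and (4) give

$$\int\Big(\sum_{i\in T_\omega(z)}\gamma_i\Big)^2d\nu\le C\xi^2Vn$$

uniformly in $z$. By (2), this proves (7).

*Step 2: pieces.* By (T1) and (7), each $\mathcal D$ has a $\sqrt\Delta$-net in $\|\cdot\|_S$ of size at most $e^{Cn\Delta}$. A *piece* is specified by a cell and a net point $d_0$. It consists of the functions $f=g\circ z$, with $z$ in the cell, for which $d=g\circ z-g\circ z^0$ satisfies $\|d-d_0\|_S\le\sqrt\Delta$. There are $N\le e^{Cn\Delta}$ pieces, and none depends on $\gamma$.

*Step 3: one piece.* Put $R=R_S(z^0)$ and let $k$ attain its defining minimum. Then $k\le nR$ and $\tau_k\le nR^2$. For $k'=k+\lceil nR\rceil\le2nR+1$, we have

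$$\tau_{k'}\le nR^2,\qquad\lambda_{k'+1}\le\frac{\tau_k}{k'+1-k}\le R.$$

On the sample, $\mathcal F_{z^0}$ is an ellipsoid whose semiaxes in $\|\cdot\|_S$ are $\sqrt{\lambda_j}$. Let $\Pi$ project onto the span of its first $k'$ axes, $d_0$ and $f^*$. Its rank is at most $2nR+3$. For $f$ in the piece,

$$\langle\gamma,f-f^*\rangle_S=\langle\Pi\gamma,f-f^*\rangle_S+\langle\gamma,\Pi^\perp(g\circ z^0)\rangle_S+\langle\gamma,\Pi^\perp(d-d_0)\rangle_S.$$

An orthogonal projection increases neither the radius nor the expected Gaussian supremum of a set. Thus $\Pi^\perp\mathcal F_{z^0}$ has radius at most $\sqrt R$, and the supremum of the second term has mean at most $\sqrt{\tau_{k'}/n}\le R$. For the third term, the radius is at most $\sqrt\Delta$ and the mean is at most $C\Delta$ by (7).

By (T2), with probability at least $1-3e^{-u}$, uniformly on the piece,

$$\begin{aligned}
\|\Pi\gamma\|_S^2&\le4R+(6+4u)/n,\\
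\langle\gamma,\Pi^\perp(g\circ z^0)\rangle_S&\le R+\sqrt{2uR/n},\\
\langle\gamma,\Pi^\perp(d-d_0)\rangle_S&\le C\Delta+\sqrt{2u\Delta/n}.
\end{aligned}$$

Use $16ab\le b^2+64a^2$ for the first term, note that $1/n\le\Delta$, and repeat the argument for $-\gamma$. With probability at least $1-6e^{-u}$,

$$16|\langle\gamma,f-f^*\rangle_S|\le\|f-f^*\|_S^2+C_0R+C(\Delta+u/n)$$

throughout the piece, for a universal $C_0$.

*Step 4: union bound.* Take $u=t+\log N$ and use the second part of (7). We obtain $\Pr\{\Omega>C(\Delta+t/n)\}\le6e^{-t}$. Integrate in $t$. ∎

Next we compare empirical and population spectra uniformly over the family.

**Lemma A.4.** *There is a random variable $\zeta\ge0$ with $\mathbb E\zeta\lesssim\Delta$ such that, for all $z\in\mathcal Z$,*

$$R_S(z)\le2R_P(z)+\zeta,\qquad R_P(z)\le2R_S(z)+\zeta.$$

*Proof.* Let

$$\eta=\sup_z\|\Sigma_S(z)-\Sigma_P(z)\|_{\rm HS}+\sup_z|\operatorname{Tr}(\Sigma_S(z)-\Sigma_P(z))|.$$

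By symmetrization, $\mathbb E\eta$ is at most $C/n$ times the sum of the expected suprema of

$$\Big\|\sum_i\gamma_i\Phi_q(z_i)\otimes\Phi_q(z_i)\Big\|_{\rm HS}=\Big(\iint\Big(\sum_{i\in T_\omega\cap T_{\omega'}}\gamma_i\Big)^2d\nu\,d\nu\Big)^{1/2}$$

and

$$\Big|\sum_i\gamma_i\|z_i\|_q\Big|=\Big|\int\sum_{i\in T_\omega}\gamma_i\,d\nu\Big|.$$

Apply Lemma A.1 to all pairwise intersections of traces, which include the traces themselves and have VC dimension at most $CV$. Since $|T\cap T'|^{3/4}\le|T|^{3/8}|T'|^{3/8}$, inequality (4) bounds both expressions by $C\xi\sqrt{Vn}$. Hence $\mathbb E\eta\lesssim\sqrt{V/n}$.

Because $\tau_k=\operatorname{Tr}\Sigma-\max_{\operatorname{rank}\Pi\le k}\operatorname{Tr}(\Pi\Sigma)$, we have $|\tau_k(S,z)-\tau_k(P,z)|\le\sqrt{k+1}\,\eta$. Moreover,

$$\sqrt{\frac{\sqrt{k+1}\,\eta}n}=\Big(\frac{k+1}n\Big)^{1/4}\big(\eta^{2/3}n^{-1/3}\big)^{3/4}\le\frac{k+1}n+\eta^{2/3}n^{-1/3}.$$

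Both inequalities in the lemma follow with $\zeta=1/n+\eta^{2/3}n^{-1/3}$. Finally, $\mathbb E\zeta\lesssim V^{1/3}n^{-2/3}\le\Delta$. ∎

*Comparing norms.* Write $h=f-f^*$, so that $|h|\le2$. With suprema over $z\in\mathcal Z$ and $f\in\mathcal F_z$, set

$$\begin{aligned}
\Omega_1&=\sup\big[\|h\|_P^2-2\|h\|_S^2-2C_0R_P(z)\big],\\
\Omega_2&=\sup\big[\|h\|_S^2-2\|h\|_P^2-2C_0R_P(z)\big].
\end{aligned}$$

Let $S'$ be an independent copy of $S$. By Jensen's inequality and exchangeability, both expectations are at most $\mathbb E\sup[\|h\|_{S'}^2-2\|h\|_S^2-2C_0R_P(z)]$. Use $a'-2a=\frac32(a'-a)-\frac12(a'+a)$, symmetrize, and split the supremum between the two samples. For $j=1,2$, this gives

$$\begin{aligned}
\mathbb E\Omega_j&\le\mathbb E\sup\big[3\langle\varepsilon,h^2\rangle_S-\|h\|_S^2-2C_0R_P(z)\big]\\
&\le\mathbb E\sup\big[16|\langle\gamma,h\rangle_S|-\|h\|_S^2-2C_0R_P(z)\big]\\
&\le\mathbb E\Omega+C_0\mathbb E\zeta\lesssim\Delta.
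\end{aligned}\tag{8}$$

The second line uses (T4) with $L=4$ and $12\sqrt{\pi/2}<16$. The third uses Lemmas A.3 and A.4.

*Part (a).* Put $\hat h=\hat f-f^*$. For every $f\in\mathcal F_{\hat z}$, least squares gives

$$\|\hat h\|_S^2\le\|h\|_S^2+2\langle\gamma,\hat h\rangle_S-2\langle\gamma,h\rangle_S.$$

Bounding both inner products through the definition of $\Omega$ yields

$$7\|\hat h\|_S^2\le9\|h\|_S^2+2C_0R_S(\hat z)+2\Omega.$$

Use $\Omega_1$ to pass to $\|\hat h\|_P^2$ and $\Omega_2$ to pass to $\|h\|_P^2$. Take the infimum over $f$ and then expectations. By (8) and Lemma A.4, the claim follows with either $R_P$ or $R_S$.

*Part (b).* For any fixed $z$ and $f\in\mathcal F_z$, the same calculation with the penalty gives

$$7\big(\|\hat h\|_S^2+C_0R_S(\hat z)\big)\le9\big(\|h\|_S^2+C_0R_S(z)\big)+2\Omega+8/n.$$

Also $\|\hat h\|_P^2\le2\|\hat h\|_S^2+4C_0R_S(\hat z)+2C_0\zeta+\Omega_1$. Take expectations, using $\mathbb E\|h\|_S^2=\|h\|_P^2$ and Lemma A.4. Then minimize over $z$ and $f$. ∎

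### A.6 Proof of Theorem 3.4

We use Assouad's lemma in the following form (Tsybakov, 2009, Theorem 2.12). Suppose $\mathcal F_{\mathcal Z}$ contains functions $f_\theta$, $\theta\in\{\pm1\}^D$, with

$$\beta\operatorname{Ham}(\theta,\theta')\le\|f_\theta-f_{\theta'}\|_P^2\le8\beta\operatorname{Ham}(\theta,\theta'),$$

where $\operatorname{Ham}$ is Hamming distance. Then

$$\inf_{\hat f}\sup_{f^*\in\mathcal F_{\mathcal Z}}\mathbb E\|\hat f-f^*\|_P^2\gtrsim D\min\{\beta,1/n\}.\tag{9}$$

Indeed, we may shrink the heads until $\beta\le1/n$. Neighboring hypotheses then have Kullback–Leibler divergence at most $4$.

Let $M$ be the largest power of two not exceeding $m_*$. Let $H$ be an $M\times M$ Hadamard matrix whose first row is all ones.

**Construction for (a).** Set

$$v=V-\log_2M,\qquad k=\big\lceil(n/(M^2v))^{1/3}\big\rceil,\qquad\delta=\frac1{M(k+1)}.$$

Then $V/2\le v\le V$ and $n/(M^2v)\ge1$. Let $P$ be uniform on the $D=kMv$ points $(l,s,i)$ with $l\le k$, $s\le M$, $i\le v$. For $\theta=(\theta_{lji})\in\{\pm1\}^D$, define

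$$z_j^\theta(l,s,i)=\delta\big(l+\mathbf 1\{\theta_{lji}H_{js}=1\}\big),\qquad j\le M,$$

and set the other coordinates to zero. Each active coordinate is at most $1/M$, so the envelope condition holds.

Call the points with a common $l$ a block. If $x$ lies in an earlier block than $x'$, then $z_j^\theta(x)\le z_j^\theta(x')$ for all $j$ and $\theta$. A shattered set must therefore lie within one block. On a block there are at most $M2^v$ traces; the first row of $H$ accounts for the empty and full traces. The VC dimension is thus at most $v+\log_2M=V$. Proposition 2.1 gives $R_P(z^\theta)\lesssim\Delta/\sqrt V$.

Let $\chi$ be the piecewise linear function with $\chi(0)=0$ and $\chi(l\delta)=(-1)^l\delta/2$ for $1\le l\le k+1$, constant outside $[0,1/M]$. Since $|\chi'|\le1$, the head $g(u)=\sum_{j\le M}\chi(u_j)$ has squared norm $M\int\chi'^2\le1$.

The functions

$$\psi_{lji}(l',s,i')=(-1)^{l+1}\sqrt{kv}\,H_{js}\mathbf 1\{l'=l,\ i'=i\}$$

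form an orthonormal basis of $L^2(P)$. Substitution gives

$$f_\theta:=g\circ z^\theta=\sqrt{\alpha/D}\sum_{l,j,i}\theta_{lji}\psi_{lji},\qquad\alpha=\frac1{4M(k+1)^2}.$$

Our choices give $\alpha\asymp D/n\asymp\Delta$ and $D\le2n$. Applying (9) with $\beta=4\alpha/D$ proves (i).

For (ii), let $f^*=0$, so that $Y=\gamma$. Select $\hat\theta_{lji}=\operatorname{sgn}\langle\gamma,\psi_{lji}\rangle_S$, breaking ties arbitrarily. Each basis function satisfies $\mathbb E\|\psi\|_S^2=1$ and $\mathbb E\|\psi\|_S^4\le1+kv/n\le3$. Hölder's inequality gives $\mathbb E\|\psi\|_S\ge3^{-1/2}$, and hence $\mathbb E|\langle\gamma,\psi\rangle_S|\gtrsim n^{-1/2}$. Therefore

$$\mathbb E\langle\gamma,f_{\hat\theta}\rangle_S\gtrsim\sqrt{\alpha D/n}\asymp\Delta.$$

By (8), $\mathbb E\|f_{\hat\theta}\|_S^2\le2\alpha+2C_0\sup_zR_P(z)+\mathbb E\Omega_2\lesssim\Delta$.

Compare the least-squares head $\hat f$ on $z^{\hat\theta}$ with $\lambda f_{\hat\theta}$, where $0<\lambda\le1$:

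$$2\langle\gamma,\hat f\rangle_S\ge2\lambda\langle\gamma,f_{\hat\theta}\rangle_S-\lambda^2\|f_{\hat\theta}\|_S^2.$$

A sufficiently small universal $\lambda$ gives $\mathbb E\langle\gamma,\hat f\rangle_S\gtrsim\Delta$. On the other hand, expanding $\hat f$ in the basis and using Cauchy–Schwarz gives

$$\mathbb E\langle\gamma,\hat f\rangle_S\le\big(\mathbb E\|\hat f\|_P^2\big)^{1/2}(D/n)^{1/2}.$$

Thus $\mathbb E\|\hat f\|_P^2\gtrsim\Delta$.

**Construction for (b).** Take the preceding family with $m=1$ and place it on the first coordinate axis of $\mathbb R^m$. On that axis $K_2=K_1$, so the function classes and spectra are unchanged. The states are nonnegative and $t>0$, so each projected trace is a coordinate trace or is empty.

**Construction for (c).** Now let $v=V-M\ge V/2$. Let $P$ be uniform on the $D=Mv$ points $(s,i)$, and define

$$z_j^\theta(s,i)=\frac{H_{js}+\theta_{ji}}{2\sqrt M},\qquad j\le M,$$

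with the other coordinates zero. Then

$$\|z^\theta(s,i)\|_2^2=\frac12+\frac1{2M}\sum_j\theta_{ji}H_{js}\in[0,1].\tag{10}$$

Every function $\langle w,z^\theta\rangle-t$ is the sum of a function of $s$ and a function of $i$. Such sums form a space of dimension $M+v-1<V$, so the family is admissible by (T3).

Use the head

$$g(u)=\mathbb E\chi(\langle w,u\rangle)=1-(1+\|u\|_2^2)^{-1/2},\qquad\chi(t)=1-e^{-t^2/\pi}.$$

It has the form (2) with $a(w,t)=\operatorname{sgn}(t)\chi'(t)$ and $\|a\|_{L^2(\nu)}^2=2^{-1/2}$.

By orthogonality of $H$, the squared $L^2(P)$ distance between two functions of the form (10) is $\operatorname{Ham}(\theta,\theta')/(MD)$. On $[0,1]$, the squared derivative of $y\mapsto1-(1+y)^{-1/2}$ lies in $[1/32,1/4]$. Hence (9) applies with $\beta=1/(32MD)$. Since $M^2v\le n$, it gives risk

$$\gtrsim\min\{1/M,\ Mv/n\}=Mv/n\asymp m_*V/n.\qquad∎$$

### A.7 Proof of Corollary 3.5

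The upper bounds follow from Theorem 3.3(b) and Proposition 2.1. Theorem 3.4 gives every lower bound except the term $n^{-(m+1)/(2m+1)}$. This term already arises from one representation, by a classical eigenvalue estimate for distance matrices (Ball, 1992). We include the argument.

Let $k=\lceil n^{m/(2m+1)}\rceil$. Choose $u_0=0,u_1,\dots,u_k$ in the unit ball at mutual distance at least $\delta=c_mk^{-1/m}$. Let $P$ be uniform on $u_1,\dots,u_k$, and let $z$ be the identity. Its traces are cut out by halfspaces, so their VC dimension is at most $m+1$.

For $b\in\mathbb R^k$, put $b_0=-\sum_{i\ge1}b_i$. The identity $\int_0^\infty(1-e^{-a^2/h^2})\,dh=\sqrt\pi\,|a|$ gives

$$\sum_{i,j\ge1}b_ib_jK_2(u_i,u_j)=\frac1{2\sqrt\pi}\int_0^\infty\sum_{i,j\ge0}b_ib_j\,e^{-\|u_i-u_j\|_2^2/h^2}\,dh.$$

The integrand is nonnegative. At most $(2s+1)^m$ of the points lie within distance $s\delta$ of any one of them. For $h\le c_m'\delta$, the off-diagonal row sums of the Gaussian matrix are therefore at most $1/2$, and the integrand is at least $\|b\|_2^2/2$. Thus the Brownian Gram matrix has smallest eigenvalue at least $c_m''\delta$.

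Every vector in $\{\pm\sqrt\alpha\}^k$ is consequently interpolated by a head of squared norm at most $k\alpha/(c_m''\delta)$. Take $\alpha=c_m''\delta/k$. Applying (9) with $D=k$ and $\beta=4\alpha/k$ gives risk

$$\gtrsim_m\min\{k^{-1-1/m},\ k/n\}\asymp n^{-(m+1)/(2m+1)}.\qquad∎$$
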